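\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\spa}{\mathrm{sp}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title{Exponential Improvement of the Quantum Gilbert--Varshamov Bound for Codes with Post-Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
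For qubit codes of linear distance, the quantum \emph{Gilbert--Varshamov} (GV) bound has so far been improved only by polynomial factors. We improve it exponentially for codes with \emph{post-selection}. The decoder of such a code must return the exact message whenever it accepts, for every error on fewer than $d$ qudits. It is only required to accept an uncorrupted state with some probability $p>0$. This relaxation gains nothing for classical codes, and for generic quantum noise it cannot beat the GV count by more than a constant factor.

For every prime power $q$, every relative distance at which the GV rate is positive, and every $\gamma>0$, we obtain codes that exceed the GV bound by a factor $2^{\Omega(n)}$ and have $p\ge 2^{-\gamma n}$. When $d\ge3$ and $n/d\to\infty$, we construct pure codes of redundancy
\[
(1+o(1))\left\lfloor\frac{d-1}{2}\right\rfloor\log_q\frac nd .
\]
To first order this is at most half of the GV redundancy, and it is optimal for pure codes. The construction realizes a Bonferroni sum by quantum interference. We also give explicit codes that encode one qubit with relative distance $1/3$, where the GV bound gives $0.189\ldots$. At linear distance our lower bounds on $p$ are at best exponentially small, and we do not improve the bound for ordinary codes, which are the case $p=1$.
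\end{abstract}

\section{Introduction}

The \emph{Gilbert--Varshamov} bound~\cite{gilbert,varshamov} produces a code whose size is that of the ambient space divided by the number of errors to be detected. Algebraic geometry codes do exponentially better over large alphabets~\cite{tvz}. Over small alphabets and at linear distance, the known gains are polynomial. Jiang and Vardy~\cite{jv} gained a factor $\Omega(n)$ for binary nonlinear codes, Vu and Wu~\cite{vw} treated $q$-ary codes, and Gaborit and Z\'emor~\cite{gz} treated double circulant codes. For linear codes of arbitrary rate, a factor $\Omega(\sqrt n)$ was obtained by Hao et al.~\cite{hao} and then by Yuan and Zhu~\cite{yz1}, who used the Bonferroni inequalities. It has since been raised to $\Omega(n)$~\cite{yz2,linear}.

The quantum GV bound~\cite{crss,ak,fm} gives codes of length $n$, distance $d$ and dimension
\begin{equation}\label{eq:gv}
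K\approx\frac{q^n}{\Vol_q^S(2n,d-1)},\qquad \Vol_q^S(2n,w)=\sum_{i=0}^{w}\binom ni(q^2-1)^i .
\end{equation}
Here too, exponential improvements are known for large $q$~\cite{flx}. For general $q$, Yuan and Zhu improved~\eqref{eq:gv} by a factor $\Omega(\sqrt n)$~\cite{yz1} and later by $\Omega(n)$~\cite{yz2}. Whether qubit codes of linear distance can beat~\eqref{eq:gv} exponentially is open.

A quantum code of distance $d$ makes two promises. After an error on at most $d-1$ qudits, the decoder either rejects or returns the exact message. If there is no error, the decoder accepts. We keep the first promise in full and weaken the second. Let $\cE_w$ be the span of the operators on $(\C^q)^{\otimes n}$ that act on at most $w$ qudits.

\begin{defn}\label{def:code}
A \emph{post-selected $((n,K,d))_q$ code} is a pair of linear maps $V,W:\C^K\to(\C^q)^{\otimes n}$ such that
\begin{equation}\label{eq:code}
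W^*EV=c(E)\,I_K\qquad\text{for all }E\in\cE_{d-1},
\end{equation}
where $c$ is a linear functional with $c(I)=1$. Its \emph{acceptance} is $p=(\|V\|\,\|W\|)^{-2}$ and its \emph{redundancy} is $n-\log_qK$. The code is \emph{pure} if $c(E)=q^{-n}\tr E$.
\end{defn}

The map $V$ is the encoder and $W^*$ is the accepting branch of the decoder. An uncorrupted state is accepted with probability at least $p$. For $p=1$, condition~\eqref{eq:code} is the Knill--Laflamme condition~\cite{kl}, and we call the code \emph{ordinary}. Both facts are checked in Section~\ref{sec:prelim}. Definition~\ref{def:code} is the notion of probabilistic quantum error correction~\cite{ft,kpp}, applied to errors of bounded weight.

The GV bound remains the benchmark in this model, for two reasons. First, post-selection is useless for classical codes. Suppose that a randomized classical scheme never decodes wrongly after $d-1$ errors. For each message, pick a word that can be sent for it and can be decoded to it. These words already have pairwise distance at least $d$.

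Second, post-selection does not beat the count~\eqref{eq:gv} for unstructured quantum noise. The pairs $(V,W^*)$ of rank $K$ form a variety of dimension $2Kq^n$. For each pair, asking that $T$ operators all be mapped to scalars imposes $(K^2-1)T$ independent linear conditions on those operators. Hence $T$ generic errors force $K\le 2q^n/T+1$.

Other relaxations are known to reach or pass the quantum Hamming bound, such as two-way communication~\cite{ag} and approximate recovery~\cite{cgs,ls,mtw}. They correct about $d/2$ errors, but they do not give the exact identity~\eqref{eq:code} on all of $\cE_{d-1}$.

\subsection{Our Results}
Throughout, $q$ is a prime power and $\log$ is to base $2$.

\paragraph{Improvement at high rate.}
Yuan and Zhu~\cite{yz1} use a truncated inclusion--exclusion sum to analyze a random code. We put such a sum into the code itself, with its signs carried by amplitudes. We attach events to an error so that each event uses up two of its nonzero coordinates. The sum is then exact after about $d/2$ levels.

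\begin{thm}\label{thm:hamming}
Let $d\ge3$, $t=\lfloor (d-1)/2\rfloor$ and $\ell=n/d$. If $\ell$ is large enough in terms of $q$, there is a pure post-selected code of length $n$ and distance $d$ with redundancy at most
\[
t\log_q\ell+3d\log\log\ell
\]
and acceptance $p\ge(8e\ell)^{-2t}$. Every pure post-selected code of length $n$ and distance $d$ has redundancy at least $t\log_q\ell$.
\end{thm}

The redundancy in~\eqref{eq:gv} is at least $(d-1)\log_q\ell$. So, for pure post-selected codes, the first-order gap between the GV and Hamming bounds closes at the Hamming end. This covers small linear distance, where the gain over~\eqref{eq:gv} is exponential in $n$. It also covers every fixed distance, where $p$ is inverse polynomial in $n$. For classical nonbinary codes the fixed-distance problem is open in general; see Yekhanin~\cite{yekhanin}.

A variant of the construction gains far more in dimension than it loses in acceptance.

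\begin{thm}\label{thm:cheap}
Let $0<\theta<1/(q^2-1)$, so that $\kappa=(1+\theta)(1-q^{-2})<1$. Suppose that $\ell=n/d$ is large enough in terms of $q$ and $\theta$, and that $d\ge\ell^\theta$. Then there is a pure post-selected code of length $n$ and distance $d$ with redundancy at most
\[
\kappa\, d\log_q\ell+3d\log\log\ell
\]
and acceptance $p\ge\exp(-d\,\ell^{-\theta/2})$.
\end{thm}

For $d=\delta n$ with $\delta$ small, the gain over~\eqref{eq:gv} is $\exp(\Omega(\delta\log\frac1\delta)\,n)$, whereas $1/p\le\exp(\delta^{1+\theta/2}n)$.

\paragraph{Improvement throughout the GV range.}
The asymptotic rate in~\eqref{eq:gv} at relative distance $\delta$ is $1-2H_{q^2}(\delta)$, where $H_Q$ is the $Q$-ary entropy function. The next theorem applies whenever this rate is positive.

\begin{thm}\label{thm:general}
Let $0<\delta<1-q^{-2}$ satisfy $R=1-2H_{q^2}(\delta)>0$, and let $0<\varepsilon<R/2$. For all large $n$ and $d-1=\lfloor\delta n\rfloor$, there is a post-selected $((n,K,d))_q$ code with
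\[
K\ge\exp\left(\frac{\varepsilon\delta n}{2q+2}\right)\frac{q^n}{\Vol_q^S(2n,d-1)}
\qquad\text{and}\qquad
p\ge\frac13(2q-1)^{-\varepsilon n}.
\]
\end{thm}

Thus any exponential loss in acceptance, however small its exponent, buys an exponential gain in dimension. These codes are impure, and the gain we prove for them is smaller than the loss. Each basis state is frozen to $\ket0$ on its own set of qudits, so the errors spread it over fewer dimensions.

\paragraph{Improvement beyond the GV distance.}
For qubits, the GV rate vanishes at $\delta=0.189\ldots$. With one logical qubit we can go further, by an explicit construction.

\begin{thm}\label{thm:explicit}
For every $t\ge1$ there is an explicit post-selected $((6t+1,2,2t+1))_2$ code.
\end{thm}

For these codes we claim only $p>0$. Their parameters meet the upper bound of Rains~\cite{rains}, which says that an ordinary qubit code of length $n$ corrects at most $\lfloor(n+1)/6\rfloor$ errors.

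None of our theorems improves~\eqref{eq:gv} for ordinary codes, and we do not know how to reach $p=1$. They do show that the Knill--Laflamme equations have solutions far beyond the dimension count once $V$ and $V^*$ are treated as independent unknowns. A proof that the quantum GV rate is optimal, at any distance where it is positive, would therefore have to use the relation $W=V$.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and collects the standard tools. Section~\ref{sec:initial} turns Bonferroni sums into codes and proves Theorem~\ref{thm:hamming}. Section~\ref{sec:cheap} refines the sum and proves Theorem~\ref{thm:cheap}. Theorems~\ref{thm:general} and~\ref{thm:explicit} are proved in Sections~\ref{sec:general} and~\ref{sec:explicit}. Two auxiliary proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. For $1\le t\le n$ we have $\binom n{\le t}:=\sum_{i\le t}\binom ni\le(en/t)^t$. Let
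\[
H_Q(x)=x\log_Q(Q-1)-x\log_Qx-(1-x)\log_Q(1-x).
\]
For fixed $0<\delta<1-q^{-2}$ we have $\Vol_q^S(2n,\lfloor\delta n\rfloor)=q^{2H_{q^2}(\delta)n-o(n)}$.

We first explain how a post-selected code is operated. Since $W^*V=I$, the matrix $S=(V^*V)^{1/2}$ is invertible. The pair $(VS^{-1},WS)$ again satisfies~\eqref{eq:code}. So we may assume that $V$ is an isometry and $\|W\|^{-2}\ge p$. The decoder performs a two-outcome measurement whose accepting Kraus operator is $W^*/\|W\|$. Suppose that the noise has Kraus operators $E_i\in\cE_{d-1}$. By~\eqref{eq:code}, the decoder accepts with probability $\|W\|^{-2}\sum_i|c(E_i)|^2$, and it then returns the message exactly. If $p=1$, every unit vector $x$ has $\|Wx\|\le1$ and $\langle Wx,Vx\rangle=1$. Hence $W=V$, and the code is ordinary.

Next we recall the symplectic description of errors. For $\vec e=(\vec a\mid\vec b)\in\F_q^{2n}$, the symplectic weight is the number of $i$ with $(a_i,b_i)\ne(0,0)$. We identify $\F_q^{2n}$ with $\F_{q^2}^n$ as additive groups, so that this becomes the Hamming weight $\wt(\vec e)$. Put $\langle(\vec a\mid\vec b),(\vec a'\mid\vec b')\rangle_S=\vec a\cdot\vec b'-\vec b\cdot\vec a'$. Fix a nontrivial additive character $\chi$ of $\F_q$, and define the Pauli operators by $P_{\vec e}\ket{\vec x}=\chi(\vec b\cdot\vec x)\ket{\vec x+\vec a}$. Those with $\wt(\vec e)\le w$ form a basis of $\cE_w$. They are traceless for $\vec e\ne\vec0$, and
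\begin{equation}\label{eq:pauli}
P_{\vec v}^*P_{\vec e}P_{\vec v}=\chi(\langle\vec v,\vec e\rangle_S)\,P_{\vec e}.
\end{equation}

We use the quantum GV bound in the following form. Its standard proof is in Appendix~\ref{app:gv}.

\begin{lemma}[Quantum GV bound]\label{lem:gv}
Let $1\le r<m$ and $\Vol_q^S(2m,d-1)\le q^{m-r}$. Then there is an isometry $U:\C^{q^r}\to(\C^q)^{\otimes m}$ with $U^*P_{\vec e}\,U=0$ whenever $1\le\wt(\vec e)\le d-1$.
\end{lemma}

The usual proof of the quantum Hamming bound survives post-selection.

\begin{lemma}[Quantum Hamming bound]\label{lem:hamming}
A pure post-selected $((n,K,d))_q$ code satisfies $K\cdot\Vol_q^S(2n,t)\le q^n$, where $t=\lfloor(d-1)/2\rfloor$.
\end{lemma}
\begin{proof}
If $\vec e$ and $\vec e\,'$ have weight at most $t$, then $W^*P_{\vec e\,'}^*P_{\vec e}V=\one[\vec e=\vec e\,']\,I_K$. So the images of the maps $P_{\vec e}V$ are independent subspaces of dimension $K$.
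\end{proof}

Expand a function $f$ on a finite abelian group as a linear combination of characters. Let $\spa(f)$ be the number of nonzero coefficients, and let $\|f\|_A$ be the sum of their absolute values. Both quantities are subadditive and submultiplicative. The indicator of a subgroup has $\|f\|_A=1$. If $f$ factors through an additive map whose image has size $M$, then $\spa(f)\le M$.

Finally, we need a bound for Gaussian matrices. It follows by integrating the tail bound $\Pr[\|Z\|\ge x]\le(d_1+d_2)e^{-x^2/2v}$ of~\cite[Theorem~4.1.1]{tropp}.

\begin{lemma}[Matrix Gaussian series]\label{lem:tropp}
Let $Z=\sum_ag_aZ_a$, where the $g_a$ are independent real standard Gaussians and the $Z_a$ are complex $d_1\times d_2$ matrices. Let $v=\max\{\|\sum_aZ_aZ_a^*\|,\|\sum_aZ_a^*Z_a\|\}$. Then
\[
\E\|Z\|^2\le2v\,(1+\ln(d_1+d_2)).
\]
\end{lemma}

\section{An Initial Improvement Using Exact Bonferroni Sums}\label{sec:initial}
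Call $f:\F_Q^k\to\C$ a \emph{$d$-sieve} if $f(\vec0)=1$ and $f(\vec e)=0$ whenever $1\le\wt(\vec e)\le d-1$. The indicator of a linear code of distance $d$ is an example, and $\spa(f)$ is then the size of the dual code. In general, the Fourier coefficients of a $d$-sieve form an orthogonal array of strength $d-1$ whose weights need not be positive.

We first convert sieves into codes. The message is conjugated by a Pauli operator, and the name of that operator is stored in a short ordinary code. Keys protected in this way also appear in approximate codes~\cite{cgs,ls}. Here the decoder makes the different keys interfere with prescribed signs.

\begin{lemma}\label{lem:convert}
Let $\ell=n/d$ be large enough in terms of $q$. Let $r$ be an integer with $1\le r\le2d\log\ell$, and put $k=n-r-\lceil2d\log\log\ell\rceil$. Then $k\ge1$, and every $d$-sieve $f$ on $\F_{q^2}^k$ with $\spa(f)\le q^r$ yields a pure post-selected $((n,q^k,d))_q$ code with $p=\|f\|_A^{-2}$.
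\end{lemma}

\begin{proof}
Put $m=n-k$. For large $\ell$ we have $d\le m\le3d\log\ell<n$, and
\[
\Vol_q^S(2m,d-1)\le\left(\frac{eq^2m}{d}\right)^d\le(3eq^2\log\ell)^d\le(\log\ell)^{2d}\le q^{m-r}.
\]
Let $U$ be given by Lemma~\ref{lem:gv}. Write $f(\vec e)=\sum_{\vec v\in\Lambda}\lambda_{\vec v}\,\chi(\langle\vec v,\vec e\rangle_S)$, with $|\Lambda|\le q^r$ and all $\lambda_{\vec v}\ne0$. Choose orthonormal vectors $\xi_{\vec v}$, $\vec v\in\Lambda$, in the image of $U$. Define
\[
V=\sum_{\vec v\in\Lambda}|\lambda_{\vec v}|^{1/2}\,P_{\vec v}\otimes\xi_{\vec v},\qquad
W=\sum_{\vec v\in\Lambda}\frac{\overline{\lambda_{\vec v}}}{|\lambda_{\vec v}|^{1/2}}\,P_{\vec v}\otimes\xi_{\vec v}.
\]
Then $V^*V=W^*W=\|f\|_A\,I$, which gives the value of $p$.

Consider an error $P_{\vec e}\otimes P_{\vec e\,'}$ of total weight at most $d-1$, where $\vec e\,'$ is its part on the last $m$ qudits. If $\vec e\,'\ne\vec0$, all the inner products $\langle\xi_{\vec v},P_{\vec e\,'}\xi_{\vec v'}\rangle$ vanish. If $\vec e\,'=\vec0$, only the terms with $\vec v=\vec v'$ survive. By~\eqref{eq:pauli},
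\begin{equation}\label{eq:twirl}
W^*(P_{\vec e}\otimes P_{\vec e\,'})V=\one[\vec e\,'=\vec0]\sum_{\vec v\in\Lambda}\lambda_{\vec v}P_{\vec v}^*P_{\vec e}P_{\vec v}=\one[\vec e\,'=\vec0]\,f(\vec e)\,P_{\vec e}.
\end{equation}
Since $f$ is a $d$-sieve, this is $I$ for the trivial error and $0$ for every other one.
\end{proof}

We now build a sparse sieve. Inclusion--exclusion over the events $e_i\ne0$ would need $d-1$ levels. We use instead the events that the partial sums of $\vec e$ leave zero.

\begin{lemma}\label{lem:excursion}
Let $Q$ be a prime power and $t=\lfloor(d-1)/2\rfloor$. There is a $d$-sieve $f$ on $\F_Q^k$ with
\[
\spa(f)\le Q^{2t+1}\binom k{\le t}\qquad\text{and}\qquad\|f\|_A\le2^t\binom k{\le t}.
\]
\end{lemma}

\begin{proof}
Put $s_0=0$ and $s_i=e_1+\dots+e_i$. Let $y_i=\one[s_{i-1}=0,\ s_i\ne0]$ and $Y=\sum_iy_i$. Define
\[
f(\vec e)=\one[s_k=0]\sum_{J\subseteq[k],\ |J|\le t}(-1)^{|J|}\prod_{i\in J}y_i=\one[s_k=0]\sum_{j=0}^t(-1)^j\binom Yj .
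\]
Clearly $f(\vec0)=1$. Let $1\le\wt(\vec e)\le d-1$. We may assume that $s_k=0$, since otherwise $f(\vec e)=0$. The first nonzero coordinate of $\vec e$ shows that $Y\ge1$.

Whenever $y_i=1$, let $i'>i$ be the least index with $s_{i'}=0$. Both $e_i$ and $e_{i'}$ are nonzero. Moreover $y_j=0$ for $i<j\le i'$, so the intervals $[i,i']$ are pairwise disjoint. Hence $2Y\le d-1$, that is, $Y\le t$. The truncated sum is therefore complete, and $f(\vec e)=(1-1)^Y=0$.

The term indexed by $J$ depends only on $s_k$ and on the pairs $(s_{i-1},s_i)$ with $i\in J$. So it has at most $Q^{2t+1}$ nonzero Fourier coefficients. Each $y_i$ is a difference of indicators of two subgroups, so the term has norm at most $2^t$. Summing over $J$ gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hamming}]
Since $d\ge3$, we have $d/4\le t\le d/2$. Put
\[
r=\lceil4t+2+t\log_q(en/t)\rceil\le t\log_q\ell+5d.
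\]
For large $\ell$ this is at most $2d\log\ell$. Let $k$ be as in Lemma~\ref{lem:convert}, and take the sieve of Lemma~\ref{lem:excursion} with $Q=q^2$. It has $\spa(f)\le q^r$ and $\|f\|_A\le(2en/t)^t\le(8e\ell)^t$. The resulting code has $p\ge(8e\ell)^{-2t}$. For large $\ell$, its redundancy is
\[
r+\lceil2d\log\log\ell\rceil\le t\log_q\ell+3d\log\log\ell .
\]
The lower bound follows from Lemma~\ref{lem:hamming}, because $\Vol_q^S(2n,t)\ge(n/t)^t\ge\ell^t$.
\end{proof}

\begin{rmk}
For fixed $Q$ and $d$, Lemma~\ref{lem:excursion} gives signed orthogonal arrays within a constant factor of Rao's bound~\cite{rao}. For $Q=2$ this is easy: multiply the parity check by a polynomial of degree $t$ in the weight. A similar halving of the exponent is known for signed cubature formulas of given total degree and symmetric measures~\cite{hn}. The partial sums are what make it work over every alphabet.
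\end{rmk}

\section{Reducing the Cost of Post-Selection}\label{sec:cheap}
The norm of the sieve above is large because the sum runs over individual coordinates. We now sum over long blocks and use BCH checks inside each block. The sum ranges over the ways in which the checks can be shared among the blocks. This is the combination technique of Smolyak~\cite{smolyak}, applied to nested BCH codes.

\begin{lemma}\label{lem:block}
Let $Q$ be a prime power, let $L>1$ be a power of $Q$, and let $k\le BL$. There is a $d$-sieve $f$ on $\F_Q^k$ with
\[
\spa(f)\le\binom{d+B}{B}Q^BL^{(1-1/Q)d}\qquad\text{and}\qquad\|f\|_A\le2^B\binom{d+B}{B}.
\]
\end{lemma}

\begin{proof}
Split $[k]$ into $B$ blocks of size at most $L$, some of which may be empty. Label the coordinates $i$ of each block by distinct elements $x_i\in\F_L$. For a block $b$ and $j\ge0$, let $S_{b,j}=\sum_{i\in b}e_ix_i^j$, with $0^0=1$. Put $y_{b,0}=1$, and for $j\ge1$ put
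\[
y_{b,j}=\one[S_{b,0}=\dots=S_{b,j-2}=0,\ S_{b,j-1}\ne0].
\]
Define
\[
f(\vec e)=\sum_{\substack{j_1,\dots,j_B\ge0\\ j_1+\dots+j_B\le d-1}}(-1)^{|\{b\,:\,j_b>0\}|}\prod_{b=1}^By_{b,j_b}.
\]

If $\vec e$ vanishes on the block $b$, then $y_{b,j}=0$ for all $j\ge1$. In particular $f(\vec0)=1$. If $\vec e$ has weight $w_b\ge1$ on $b$, then $S_{b,0},\dots,S_{b,w_b-1}$ are not all zero, by the Vandermonde determinant. So exactly one $j\ge1$ has $y_{b,j}=1$. Call it $\nu_b$, and note that $\nu_b\le w_b$.

Suppose that $1\le\wt(\vec e)\le d-1$, and that $\vec e$ is nonzero on $h$ blocks. The nonzero products are those with $j_b\in\{0,\nu_b\}$ on these blocks and $j_b=0$ elsewhere. All of them occur in the sum, since $\sum_b\nu_b\le d-1$. Hence $f(\vec e)=(1-1)^h=0$.

The sum has at most $\binom{d+B}B$ terms. For $j\ge1$ the function $y_{b,j}$ is a difference of indicators of two subgroups, which gives the bound on $\|f\|_A$. It also factors through the additive map $\vec e\mapsto(S_{b,0},\dots,S_{b,j-1})$. We have $S_{b,0}\in\F_Q$ and $S_{b,Qi}=S_{b,i}^Q$. The number of integers in $[1,j-1]$ not divisible by $Q$ is $\lceil(1-1/Q)(j-1)\rceil\le(1-1/Q)j$. So the image of this map has size at most $QL^{(1-1/Q)j}$. Multiplying over the blocks and summing over the terms gives the bound on $\spa(f)$.
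\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cheap}]
Let $Q=q^2$, let $L$ be the least power of $Q$ with $L\ge\ell^{1+\theta}$, and let $B=\lceil d\ell^{-\theta}\rceil$. Then $BL\ge n$. Since $d\ge\ell^\theta$ and $\ell$ is large, we have $B\le2d\ell^{-\theta}\le d$. Therefore
\[
\binom{d+B}B\le\min\{4^d,\ (2e\ell^\theta)^B\}.
\]
Put $r=\lceil\kappa d\log_q\ell+6d\rceil$, which is at most $2d\log\ell$ for large $\ell$. Let $k$ be as in Lemma~\ref{lem:convert}. The sieve of Lemma~\ref{lem:block} satisfies $\spa(f)\le4^dQ^{2d}\ell^{\kappa d}\le q^r$. For large $\ell$, Lemma~\ref{lem:convert} gives a pure code of the stated redundancy, with
\[
p\ge(4e\ell^\theta)^{-2B}\ge\exp\left(-4d\ell^{-\theta}\ln(4e\ell^\theta)\right)\ge\exp(-d\ell^{-\theta/2}).\qedhere
\]
\end{proof}

\begin{rmk}
The same argument lets qubits carry \emph{classical} messages beyond the binary GV bound. Take $Q=q=2$ and $0<\theta<1$, and apply the sieve only to the part $\vec a$ of $\vec e=(\vec a\mid\vec b)$. By~\eqref{eq:twirl}, every $W^*EV$ with $E\in\cE_{d-1}$ is then diagonal. So a message $\ket{\vec x}$ is either rejected or read correctly. Under the assumptions on $\ell$ and $d$ in Theorem~\ref{thm:cheap}, the redundancy is at most $\frac{1+\theta}2d\log\ell+3d\log\log\ell$, and the bound on $p$ is unchanged. A classical scheme with this guarantee would give binary codes of linear distance exponentially larger than the GV bound.
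\end{rmk}

\section{A General Improvement Throughout the Gilbert--Varshamov Range}\label{sec:general}
Suppose that states $\psi_1,\dots,\psi_K$ are such that the subspaces $\cE_{d-1}\psi_j$ are independent. Then a decoder can be found by linear algebra, provided that $c(E)=0$ whenever $E\psi_j=0$ for some $j$. For generic states each subspace has dimension $\Vol_q^S(2n,d-1)$, and this only recovers~\eqref{eq:gv}.

We shrink the subspaces by freezing some qudits of $\psi_j$ to $\ket0$. The frozen set varies with $j$, and the other qudits are biased away from $\ket0$. As a result, the subspaces still fill the ambient space evenly.

Independence will come from the following lemma, which is proved in Appendix~\ref{app:gauss}. It is a weak form of estimates of Bandeira, Boedihardjo and van Handel~\cite{bbh}. Estimates of this kind were applied to Haar random codes by Ma, Tan and Wright~\cite{mtw}.

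\begin{lemma}\label{lem:gauss}
Let $A_1,\dots,A_T$ be complex $N\times M$ matrices, and let $0<\eta\le1$. Suppose that
\[
\sum_aA_a^*A_a=I_M,\qquad\Bigl\|\sum_aA_aA_a^*\Bigr\|\le\eta,\qquad\bigl\|(\tr A_a^*A_b)_{a,b}\bigr\|\le\eta.
\]
Then some real linear combination $X=\sum_ag_aA_a$ satisfies
\[
\|X^*X-I_M\|\le6\,(1+\ln(2TMN))\sqrt\eta .
\]
\end{lemma}

We also need a computation on one qudit. Let $\rho$ be a density matrix on $\C^q$ with rank $r$ and support projector $\Pi$. The space $\{E\rho^{1/2}:E\in\C^{q\times q}\}$ has dimension $qr$. Choose a Hilbert--Schmidt orthonormal basis $F_0,\dots,F_{qr-1}$ of it with $F_0=\rho^{1/2}$.

\begin{lemma}\label{lem:local}
For every real $z$,
\[
F_0F_0^*+z\sum_{a\ne0}F_aF_a^*=(1-z)\rho+zrI,\qquad
F_0^*F_0+z\sum_{a\ne0}F_a^*F_a=(1-z)\rho+zq\Pi .
\]
\end{lemma}
\begin{proof}
The sums $\sum_aF_aF_a^*$ and $\sum_aF_a^*F_a$ do not depend on the orthonormal basis. Use the basis $\ket x\bra y$, where $\ket x$ and $\ket y$ run over orthonormal bases of $\C^q$ and of the support of $\rho$. The sums are then $rI$ and $q\Pi$.
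\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $N=q^n$, $s=\lfloor\varepsilon n\rfloor$, and
\[
z=\frac{\delta}{(q^2-1)(1-\delta)}<1,\qquad\beta=1+(q^2-1)z=\frac1{1-\delta},\qquad\mu=\frac{\delta}{2q+2}.
\]
By the definition of $H_{q^2}$,
\begin{equation}\label{eq:entropy}
z^{-\delta n}(\beta/q)^n=q^{-Rn}.
\end{equation}
Let $K$ be the largest multiple of $(2q)^s$ that is at most $K_0=n^{-3}q^{Rn}(1-\mu)^{-s}$. Since $(2q)^s\le q^{2\varepsilon n}$ and $2\varepsilon<R$, we have $K\ge K_0/2$ for large $n$. Moreover $-\ln(1-\mu)>\mu$ and $q^n/\Vol_q^S(2n,d-1)=q^{Rn+o(n)}$. So $K$ satisfies the bound in the theorem for large $n$.

\emph{The states.} Let $\pi=\ket0\bra0$ and $\sigma=(2I-\pi)/(2q-1)$. These are density matrices on $\C^q$, of ranks $1$ and $q$, and
\begin{equation}\label{eq:average}
\frac1{2q}\,\pi+\frac{2q-1}{2q}\,\sigma=\frac Iq .
\end{equation}
Give each $j\in[K]$ a label $u(j)\in[2q]^s$, using all labels equally often. Let $\rho_j=\bigotimes_{i=1}^n\rho_{j,i}$, where
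\[
\rho_{j,i}=\begin{cases}\pi&\text{if }i\le s\text{ and }u(j)_i=1,\\ \sigma&\text{if }i\le s\text{ and }u(j)_i\ne1,\\ I/q&\text{if }i>s.\end{cases}
\]
Take the basis of Lemma~\ref{lem:local} for each $\rho_{j,i}$. For a multi-index $\alpha=(\alpha_1,\dots,\alpha_n)$, let $F_{j,\alpha}$ be the tensor product of the corresponding basis elements. Let $\mathcal I_j$ be the set of $\alpha$ with $\wt(\alpha)\le d-1$. The operators $F_{j,\alpha}$ with $\alpha\in\mathcal I_j$ form an orthonormal basis of $\cE_{d-1}\rho_j^{1/2}$.

For vectors $g_1,\dots,g_K\in\mathbb R^N$, let $X$ be the matrix with columns $F_{j,\alpha}g_j$, indexed by $j\in[K]$ and $\alpha\in\mathcal I_j$. Thus $X=\sum_{j,x}g_{j,x}A_{j,x}$, where $x$ runs over the computational basis. The column $(j,\alpha)$ of $A_{j,x}$ is $F_{j,\alpha}\ket x$, and its columns $(j',\alpha)$ with $j'\ne j$ are zero.

\emph{Independence.} We check the hypotheses of Lemma~\ref{lem:gauss} with $\eta=n^{-3}$. Orthonormality of the $F_{j,\alpha}$ gives $\sum_{j,x}A_{j,x}^*A_{j,x}=I$.

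For the other two hypotheses we use $\one[\alpha\in\mathcal I_j]\le z^{\wt(\alpha)-\delta n}$. By Lemma~\ref{lem:local},
\[
\sum_{j,x}A_{j,x}A_{j,x}^*=\sum_j\sum_{\alpha\in\mathcal I_j}F_{j,\alpha}F_{j,\alpha}^*\preceq z^{-\delta n}\sum_j\bigotimes_{i=1}^n\bigl((1-z)\rho_{j,i}+z\,\mathrm{rank}(\rho_{j,i})\,I\bigr).
\]
For $i>s$ the $i$-th factor is $(\beta/q)I$. For a uniformly random $j$, the factors with $i\le s$ are independent. By~\eqref{eq:average}, each of them has mean
\[
\left(\frac{1-z}q+z\cdot\frac{1+(2q-1)q}{2q}\right)I=\frac1q\left(\beta-\frac{(q-1)z}2\right)I=(1-\mu)\frac\beta q\,I .
\]
The factor $1-\mu$ is the source of the improvement. With~\eqref{eq:entropy} we obtain
\[
\Bigl\|\sum_{j,x}A_{j,x}A_{j,x}^*\Bigr\|\le Kq^{-Rn}(1-\mu)^s\le\eta .
\]

The Gram matrix of the $A_{j,x}$ is block diagonal, with $j$-th block $\sum_{\alpha\in\mathcal I_j}F_{j,\alpha}^*F_{j,\alpha}$. By Lemma~\ref{lem:local}, this block has norm at most
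\[
z^{-\delta n}\prod_{i=1}^n\bigl((1-z)\|\rho_{j,i}\|+zq\bigr)\le z^{-\delta n}\beta^s(\beta/q)^{n-s}=q^{s-Rn}\le\eta
\]
for large $n$. So all three hypotheses hold.

Taking traces shows that the number $M$ of columns satisfies $K\le M\le\eta N$. Hence $T=KN\le N^2$ and $\ln(2TMN)=O_q(n)$. For large $n$, Lemma~\ref{lem:gauss} provides $g_1,\dots,g_K$ with
\begin{equation}\label{eq:isometry}
\tfrac12I\preceq X^*X\preceq\tfrac32I .
\end{equation}

\emph{The decoder.} Let $\omega=\pi^{\otimes s}\otimes(I/q)^{\otimes(n-s)}$ and $c(E)=\tr(E\omega)$. Let $G_j$ be the tensor product whose $i$-th factor is $\pi$, $\sqrt{2q-1}\,\pi$ or $I/\sqrt q$, according as $\rho_{j,i}$ is $\pi$, $\sigma$ or $I/q$. Then $G_j$ is Hermitian, and for every $j$,
\[
\rho_j^{1/2}G_j=\omega,\qquad\|G_j\|_2^2\le(2q-1)^s.
\]
Define $J,\Gamma:\C^K\to\C^M$ by
\[
J\ket j=\ket{j,0},\qquad\Gamma\ket j=\sum_{\alpha\in\mathcal I_j}\tr(F_{j,\alpha}^*G_j)\,\ket{j,\alpha},
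\]
and put $V=XJ$ and $W=X(X^*X)^{-1}\Gamma$. Note that $V\ket j=\rho_j^{1/2}g_j$ and $W^*X=\Gamma^*$.

Let $E\in\cE_{d-1}$, and expand $E\rho_j^{1/2}=\sum_{\alpha\in\mathcal I_j}e_\alpha F_{j,\alpha}$. Then $EV\ket j=X\sum_\alpha e_\alpha\ket{j,\alpha}$, and so
\[
W^*EV\ket j=\sum_\alpha e_\alpha\tr(G_jF_{j,\alpha})\,\ket j=\tr(G_jE\rho_j^{1/2})\,\ket j=c(E)\ket j .
\]
This is~\eqref{eq:code}. The columns of $\Gamma$ have disjoint supports, so Bessel's inequality gives $\|\Gamma\|^2\le(2q-1)^s$. By~\eqref{eq:isometry}, $\|V\|^2\le3/2$ and $\|W\|^2\le2(2q-1)^s$. Hence $p\ge\frac13(2q-1)^{-\varepsilon n}$.
\end{proof}

\section{Extending Beyond the Gilbert--Varshamov Distance}\label{sec:explicit}
A $2\times2$ matrix that preserves three distinct lines is scalar. So for one logical qubit, condition~\eqref{eq:code} reduces to three vanishing conditions. We meet them with the classical Pad\'e polynomials that vanish to high order at $0$, $1$ and $\infty$. The code states are permutation invariant, as in the ordinary codes of Pollatsek and Ruskai~\cite{pr}.

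\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Put $D=2t$ and $n=3D+1$. Identify $(\C^2)^{\otimes n}$ with the multi-affine polynomials in $x_1,\dots,x_n$. For such a polynomial $g$, let $\Delta g(x)=g(x,\dots,x)$. Each polynomial $v(x)$ of degree at most $n$ equals $\Delta\hat v$ for a unique symmetric multi-affine polynomial $\hat v$. For $v=(x-a)^j$, the polynomial $\hat v$ is the average of all products of $j$ distinct factors $x_i-a$.

Fix $a$, and use the products of factors $x_i-a$ as a basis. An operator on $D$ qubits changes the number of factors by at most $D$. So for $E\in\cE_D$, the map $v\mapsto\Delta E\hat v$ lowers the order of vanishing at $a$ by at most $D$. It also raises the degree by at most $D$.

Let $w(y)=y^D(1-y)^D$, and define
\[
v_0(x)=\int_0^x(x-y)^Dw(y)\,dy,\qquad v_1(x)=\int_x^1(x-y)^Dw(y)\,dy.
\]
These are polynomials of degree at most $n$. Each $v_a$ vanishes to order $2D+1$ at $a$, and $\deg(v_0+v_1)\le D$. For $a,b\in\{0,1\}$ put
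\[
\varphi_a(g)=\Res_{x=a}\frac{\Delta g(x)}{x^{D+1}(1-x)^{D+1}},\qquad B_{ab}(E)=\varphi_a(E\hat v_b).
\]

Let $E\in\cE_D$. The polynomial $\Delta E\hat v_a$ vanishes to order at least $D+1$ at $a$, so $B_{00}(E)=B_{11}(E)=0$. The polynomial $\Delta E(\hat v_0+\hat v_1)$ has degree at most $2D$, while the denominator has degree $2D+2$. Its two residues therefore sum to zero, which gives $B_{10}(E)=-B_{01}(E)$. Define
\[
V\ket b=\hat v_b,\qquad W_0^*g=-\varphi_1(g)\ket0+\varphi_0(g)\ket1 .
\]
Then $W_0^*EV=B_{01}(E)\,I_2$ for all $E\in\cE_D$.

It remains to show that $B_{01}(I)\ne0$, since we can then take $W^*=W_0^*/B_{01}(I)$. Comparing coefficients gives
\[
\Res_{x=0}\frac{(x-y)^D}{x^{D+1}(1-x)^{D+1}}=\sum_{j=0}^D\binom Dj\binom{D+j}j(-y)^j=\frac{w^{(D)}(y)}{D!}.
\]
Since $B_{00}(I)=0$, we have $B_{01}(I)=\varphi_0(\hat v_0+\hat v_1)$. The derivatives of $w$ of order less than $D$ vanish at $0$ and $1$. Integrating by parts $t$ times, we find
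\[
B_{01}(I)=\frac1{D!}\int_0^1w^{(2t)}(y)\,w(y)\,dy=\frac{(-1)^t}{D!}\int_0^1w^{(t)}(y)^2\,dy\ne0.\qedhere
\]
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:gv}}\label{app:gv}
\begin{proof}
Let $\cC\subseteq\F_q^{2m}$ be a uniformly random symplectic self-orthogonal subspace of dimension $m-r$. The symplectic group is transitive on nonzero vectors. So each of them lies in $\cC^{\perp_S}$ with probability $(q^{m+r}-1)/(q^{2m}-1)\le q^{r-m}$. Fewer than $q^{m-r}$ nonzero vectors have weight at most $d-1$. Hence, for some $\cC$, none of them lies in $\cC^{\perp_S}$.

Let $U$ be an isometry onto the stabilizer code of $\cC$, which has dimension $q^r$~\cite{ak}. For $\vec e\notin\cC^{\perp_S}$, the operator $P_{\vec e}$ maps this code to a different joint eigenspace of the stabilizer. Therefore $U^*P_{\vec e}\,U=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
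\begin{proof}
Let the $g_a$ be independent real standard Gaussians, and let $X'$ be an independent copy of $X$. Put $L=2(1+\ln(2TMN))$. Every Gaussian series below has $d_1+d_2\le2TMN$, so Lemma~\ref{lem:tropp} bounds its expected squared norm by $Lv$. In particular $\E\|X\|^2\le L$.

The matrices $X_\pm=(X\pm X')/\sqrt2$ are again independent copies of $X$, and
\[
X^*X-X'^*X'=X_+^*X_-+X_-^*X_+.
\]
Since $\E X'^*X'=I$, Jensen's inequality gives
\begin{equation}\label{eq:decouple}
\E\|X^*X-I\|\le2\,\E\|X^*X'\|.
\end{equation}

Let $Z$ be the $TM\times M$ matrix obtained by stacking the blocks $X^*A_a$. Conditionally on $X$, the matrix $X^*X'$ is a Gaussian series with coefficients $X^*A_a$. Its two variance terms are
\[
\Bigl\|X^*\Bigl(\sum_aA_aA_a^*\Bigr)X\Bigr\|\le\eta\|X\|^2\qquad\text{and}\qquad\Bigl\|\sum_aA_a^*XX^*A_a\Bigr\|=\|Z\|^2.
\]
Hence
\begin{equation}\label{eq:conditional}
\E\|X^*X'\|^2\le L\,(\eta L+\E\|Z\|^2).
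\end{equation}

Now $Z=\sum_bg_bZ_b$, where $Z_b$ is obtained by stacking the blocks $A_b^*A_a$ over $a$. On the one hand,
\[
\sum_bZ_b^*Z_b=\sum_aA_a^*\Bigl(\sum_bA_bA_b^*\Bigr)A_a\preceq\eta I .
\]
On the other hand, the hypothesis on the Gram matrix gives
\[
\sum_b|\tr(B^*A_b)|^2\le\eta\|B\|_2^2\qquad\text{and}\qquad\Bigl\|\sum_a\lambda_aA_a\Bigr\|_2^2\le\eta\sum_a|\lambda_a|^2
\]
for every matrix $B$ and all scalars $\lambda_a$. Let $y=(y_a)_a$ with $y_a\in\C^M$, and put $B_m=\sum_aA_a\ket m\,y_a^*$ for $m\in[M]$. Then
\begin{align*}
\sum_b\|Z_b^*y\|^2&=\sum_m\sum_b|\tr(B_m^*A_b)|^2\le\eta\sum_m\|B_m\|_2^2\\
&=\eta\sum_{m'\in[M]}\Bigl\|\sum_a\overline{(y_a)_{m'}}\,A_a\Bigr\|_2^2\le\eta^2\|y\|^2.
\end{align*}
So $\|\sum_bZ_bZ_b^*\|\le\eta^2\le\eta$, and $\E\|Z\|^2\le L\eta$. By~\eqref{eq:decouple} and~\eqref{eq:conditional},
\[
\E\|X^*X-I\|\le2\sqrt2\,L\sqrt\eta\le3L\sqrt\eta .
\]
Some choice of the $g_a$ attains this bound.
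\end{proof}

\end{document}
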